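# One Semismooth Newton Step per Time Step for Mass-Lumped Parabolic Problems with Preisach Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit discretizations of parabolic equations with hysteresis produce a nonsmooth system at every time step, and the undamped semismooth Newton method may cycle on these systems. We ask what happens if the iteration is always stopped after its first step. We consider mass-lumped implicit Euler discretizations with an M-matrix stiffness matrix, and nonnegative Preisach densities with integrable supremum and Lipschitz bounds. At each node we use the one-sided slope in the direction of the last increment. For sources of bounded variation, compatible initial data and boundary values that are Lipschitz in time, the resulting linear scheme stays within $O(\tau\log(1/\tau))$ of the fully implicit solution. The distance is measured in $L^1$, with a weight if the boundary values vary in time. The bound is independent of the mesh size, the initial memory and the number of switching points, and it requires no time-step restriction or convexity of the loops. A one-dimensional example shows that the logarithm cannot be removed for the class of data considered.

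**Keywords:** Hysteresis, Preisach model, Semismooth Newton method, Linearly implicit scheme, Entropy estimate

**MSC Classification:** 47J40, 65H10, 65M15, 65M60

## 1 Introduction

Diffusion in materials with rate-independent memory, such as eddy currents in a ferromagnet, is described by
$$\partial_t\big[u+\mathcal W(u,\xi^0)\big]+\mathcal Au=f, \tag{1.1}$$
where $\mathcal A$ is elliptic and $\mathcal W$ is a hysteresis operator with initial memory $\xi^0$ [1, 2, 3]. The implicit Euler method with step size $\tau$ turns (1.1) into a sequence of nonlinear systems.

Xu and Cao [4] described these systems through nodal level functions, whose switching points evolve with the memory. They developed a globally convergent smoothing Newton method. In their experiments it needs about two or three iterations per time step on all meshes, whereas the undamped semismooth Newton method can fall into a four-cycle. Their theory concerns one system at a time, as does the analysis of a semismooth Newton method for vector hysteresis in [5].

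In this work we consider the whole transient and ask whether the systems have to be solved at all. *If a single Newton step is taken at each time level, and its result is written into the memory, how far does the trajectory drift from the implicit one?*

For smooth nonlinearities the drift is $O(\tau)$, which is the basis of linearly implicit methods [6, 7]. That argument fails for hysteresis. The starting value $u^{k-1}$ is typically a switching point of the new level function. A node that reverses, or closes a minor loop, commits an error proportional to its increment rather than to the square of the increment. There is no a priori control of how often this happens. Euler–Newton methods for variational inequalities [8] avoid the difficulty by keeping the nonsmooth part in each subproblem, so their steps are not linear solves.

The closest earlier work is that of Verdi and Visintin [9]. They proved stability and convergence, without rates, of a linear scheme for Preisach hysteresis based on the nonlinear Chernoff formula; see [10] for the memoryless case. For the fully implicit scheme, estimates of order $\tau^{1/2}$ follow from the theory of accretive operators [11]. Xu and Cao [12] recently obtained first order for Prandtl–Ishlinskii operators. We know of no estimate close to first order for a scheme that solves only linear systems.

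The contributions are threefold. All concern mass-lumped discretizations satisfying Assumptions 2.1 and 2.2.

First, one Newton step, with the slope taken in the direction of the last increment, reproduces the implicit trajectory up to $O(\tau\log(1/\tau))$ (Theorem 4.5). The norm is $L^1$, weighted if the boundary values vary in time. The constants depend only on two bounds for the density and on the data quantities (2.8). The nonconvex Lorentzian density of [4] is covered.

Second, the coefficient of the logarithmic term is linear in the maximal slope of the material, but our bound for the $O(\tau)$ remainder grows very quickly with that slope. A variant with two linear solves per step has polynomial constants throughout.

Third, the logarithm is necessary for both methods under the hypotheses of the theorem (Theorem 5.1).

The proof exploits the fact that the slope of a Preisach branch can jump down only at a reversal. This property also underlies Krejčí's second-order energy inequality [3], which is used for convexifiable operators in [13]. Here we combine it with a truncated $y\log y$ entropy for the positive and negative parts of the velocity. A Newton step detects each reversal one step too late, and a decay estimate for the ratio of consecutive velocities controls this delay. We also use Hilpert's inequality [14] and a duality argument of Pierre and Schmitt [15], and we prove the discrete forms that we need.

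Section 2 fixes the discrete problem, and Section 3 treats the slopes of the level functions and stability. Section 4 presents the methods and the error bound. Section 5 proves sharpness, and Section 6 lists the remaining questions.

## 2 Discrete Parabolic Problems with Preisach Hysteresis

### 2.1 Preisach Operators and Structural Assumptions

**Assumption 2.1.** The density $\omega:(0,\infty)\times\mathbb R\to[0,\infty)$ is measurable, and there are finite constants $L,\kappa$ with
$$2\int_0^\infty\sup_\sigma\omega(r,\sigma)\,dr\le L,\qquad 2\int_0^\infty\operatorname{Lip}\big(\omega(r,\cdot)\big)\,dr\le\kappa .$$
We write $\Lambda=1+L$. The density may vary from node to node, with the same $L$ and $\kappa$.

Put $W(r,s)=2\int_0^s\omega(r,\sigma)\,d\sigma$. A memory state compatible with the input value $u^0$ is a measurable function $\xi^0(r)$ with $|u^0-\xi^0(r)|\le r$ and $\int_0^\infty|W(r,\xi^0(r))|\,dr<\infty$. For an input sequence $u^0,u^1,\dots$, the memory and the output are
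$$\xi^k(r)=\max\big\{u^k-r,\ \min\{u^k+r,\ \xi^{k-1}(r)\}\big\},\qquad w^k=\int_0^\infty W(r,\xi^k(r))\,dr. \tag{2.1}$$
For fixed $\xi^{k-1}$, the map $l^k:u^k\mapsto w^k$ is the *level function* [2, 4]. It is nondecreasing and $L$-Lipschitz, and $l^k(u^{k-1})=w^{k-1}$. We do not require it to have finitely many smooth pieces.

**Remark 2.1.** The density in [4] is a constant multiple of $\chi(\sigma+r-\mu)\chi(\sigma-r+\mu)$, where $\chi(s)=(1+s^2/b^2)^{-1}$. One of the two arguments has modulus at least $|r-\mu|$, and $|\chi'|\le\chi/b$. Hence $\omega$ and $|\partial_\sigma\omega|$ are bounded by multiples of $\chi(r-\mu)$, and Assumption 2.1 holds.

### 2.2 Numerical Approximation

Let $I$ and $\Gamma$ be the finite sets of free and Dirichlet nodes, and let $d_i>0$ be the lumped masses. For a vector $y$ on $I\cup\Gamma$, define
$$(\mathcal Ly)_i=\frac1{d_i}\sum_{j\in I\cup\Gamma}a_{ij}(y_i-y_j)\quad(i\in I),\qquad (y,y')=\sum_{i\in I}d_iy_iy_i',\qquad \|y\|^2=(y,y).$$

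**Assumption 2.2.** We have $a_{ij}=a_{ji}\ge0$, and $(\mathcal Ly,y)>0$ for every nonzero $y$ vanishing on $\Gamma$.

This covers linear elements for $\mathcal A=-\nabla\cdot(a\nabla)$, with a positive scalar coefficient, on nonobtuse simplicial meshes in any dimension. There $-a_{ij}$ are the off-diagonal stiffness entries. We denote by $\|y\|_{-1}$ the supremum of $(y,y')/(\mathcal Ly',y')^{1/2}$ over nonzero $y'$ vanishing on $\Gamma$. Products and inequalities of vectors are understood nodewise, and $y_\pm=\max\{\pm y,0\}$.

Let $K\ge2$ and $\tau=T/K$. Sources $f^k$, boundary values $g^k$, and initial data $u^0,\xi^0$ are given. We assume that $u^0=g^0$ on $\Gamma$ and that $\xi^0$ is compatible with $u^0$ at every free node.

**Problem 2.1 (Implicit scheme).** Starting from $u^0,\xi^0$, find $u_*^k$, $k=1,\dots,K$, such that
$$u_*^k+w_*^k-u_*^{k-1}-w_*^{k-1}+\tau\mathcal Lu_*^k=\tau f^k\ \text{ on }I,\qquad u_*^k=g^k\ \text{ on }\Gamma, \tag{2.2}$$
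where $\xi_*^k,w_*^k$ are generated by $u_*$ through (2.1).

Each system is continuous and strongly monotone, hence uniquely solvable. Unlike [4], we lump the mass matrix in the term $\partial_tu$ as well as in the hysteresis term.

To measure errors, fix a weight $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $\Gamma$, and $\mathcal L\zeta\ge0$ on $I$. Put
$$\langle y\rangle=(\zeta,y),\qquad \nu=(\mathcal L\zeta,1).$$
We use three elementary consequences of Assumption 2.2. The first is the maximum principle: for $c\ge1$,
$$(c+\tau\mathcal L)y\ge0\text{ on }I,\quad y\ge0\text{ on }\Gamma\quad\Longrightarrow\quad y\ge0. \tag{2.3}$$
The second is Kato's inequality: for convex $\psi$ and any selection $\psi'$ of its subdifferential,
$$\psi'(y)\,\mathcal Ly\ge\mathcal L\psi(y). \tag{2.4}$$
The third is
$$y\ge0\text{ on }I\cup\Gamma,\quad y\le\gamma\text{ on }\Gamma\quad\Longrightarrow\quad\langle\mathcal Ly\rangle\ge-\nu\gamma. \tag{2.5}$$
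It follows from the summation-by-parts identity
$$\langle\mathcal Ly\rangle=(\mathcal L\zeta,y)-\sum_{i\in I,\,j\in\Gamma}a_{ij}\zeta_iy_j, \tag{2.6}$$
which for $y=1$ also gives $\nu=\sum_{i\in I,j\in\Gamma}a_{ij}\zeta_i$.

Set $f^0=\mathcal Lu^0$ and
$$\varphi^k=f^k-f^{k-1},\qquad \Phi=\sum_{k=1}^K|\varphi^k|,\qquad G=\max_{1\le k\le K}\max_{j\in\Gamma}\frac{|g_j^k-g_j^{k-1}|}{\tau}. \tag{2.7}$$
The data enter our estimates only through
$$S=\langle\Phi\rangle+TG\nu,\qquad Q=\|\Phi\|_{-1}^2+2TG(\Phi,1)+\Lambda TG^2(1,1),\qquad R=(1,1)+Q/T. \tag{2.8}$$

**Remark 2.2.** If the boundary values are constant in time, take $\zeta=1$ on $I$. Then $\langle|y|\rangle$ is the lumped $L^1$ norm, and $\nu$ drops out because $G=0$. Otherwise, take for $\zeta$ a nonnegative first eigenvector of $\mathcal L$ with maximum one. Its eigenvalue $\lambda_h$ stays between positive constants under mesh refinement, and $\nu\le\lambda_h(1,1)$. In both cases $S,Q,R$ are bounded independently of $h$ and $\tau$ whenever
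$$\|f^1-\mathcal Lu^0\|+\sum_{k=2}^K\|f^k-f^{k-1}\|+G$$
is bounded. For a problem driven from rest through the boundary, $\Phi=0$.

## 3 One-Sided Structure of the Level Functions

### 3.1 Evolution of the Slopes

For an input sequence at a fixed node, define
$$v^k=\frac{u^k-u^{k-1}}\tau,\qquad s^{k,\pm}=1+(l^k)'_\pm(u^{k-1}),\qquad \bar s^k=1+\frac{w^k-w^{k-1}}{\tau v^k}.$$
Here $(l^k)'_\pm$ are the right and left derivatives, and $\bar s^k=1$ if $v^k=0$. All these slopes lie in $[1,\Lambda]$.

**Proposition 3.1.** If $v^k>0$, then
$$s^{k,+}-s^{k+1,+}\le\kappa\tau v^k,\qquad |\bar s^k-s^{k,+}|\le(s^{k+1,+}-s^{k,+})_++\kappa\tau v^k. \tag{3.1}$$
If $v^k<0$, the same inequalities hold with $s^{k,-}$, $s^{k+1,-}$ and $|v^k|$.

*Proof.* For $y\ge u^{k-1}$, the updated memory is $\max\{y-r,\xi^{k-1}(r)\}$. Dominated convergence gives
$$(l^k)'_+(y)=2\int_0^\infty\mathbf 1_{\{y-r\ge\xi^{k-1}(r)\}}\,\omega(r,y-r)\,dr .$$
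The indicator increases with $y$, so $(l^k)'_+(y)+\kappa y$ is nondecreasing on $[u^{k-1},\infty)$.

The conditions $u^k-r\ge\xi^k(r)$ and $u^k-r\ge\xi^{k-1}(r)$ are equivalent. Hence $s^{k+1,+}=1+(l^k)'_+(u^k)$, which proves the first inequality. Averaging the derivative over $(u^{k-1},u^k)$ yields
$$s^{k,+}-\kappa\tau v^k\le\bar s^k\le s^{k+1,+}+\kappa\tau v^k,$$
which proves the second. The case $v^k<0$ follows by reflection. ∎

Thus the error of linearization along a monotone branch is governed by the upward changes of the slope, wherever the switching points lie.

### 3.2 Stability with Respect to Defects

Let $u^k$ be any sequence with the initial and boundary data of Problem 2.1, and let $\xi^k,w^k$ be given by (2.1). Define its *defect* and its *error* on $I$ by
$$\delta^k=u^k+w^k-u^{k-1}-w^{k-1}+\tau\mathcal Lu^k-\tau f^k,$$
$$\mathcal E^k=|u^k-u_*^k|+\int_0^\infty\big|W(r,\xi^k(r))-W(r,\xi_*^k(r))\big|\,dr .$$
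The error includes the whole memory state. In particular, $\mathcal E^k\ge|u^k-u_*^k|+|w^k-w_*^k|$.

**Proposition 3.2 (Discrete Hilpert estimate).** We have $\max_k\langle\mathcal E^k\rangle\le\sum_{k=1}^K\langle|\delta^k|\rangle$.

*Proof.* Fix a node and $r$, and write $e^k=u^k-u_*^k$ and $\alpha^k=W(r,\xi^k)-W(r,\xi_*^k)$. The number $W(r,\xi^k)$ is the projection of $W(r,\xi^{k-1})$ onto $[W(r,u^k-r),W(r,u^k+r)]$. This projection is nondecreasing in $u^k$, and it is nondecreasing and nonexpansive in the projected variable.

Therefore $\alpha^k_-\le\alpha^{k-1}_-$ if $e^k\ge0$, and $\alpha^k_+\le\alpha^{k-1}_+$ if $e^k\le0$. With $\operatorname{sign}0=0$, it follows that
$$|\alpha^k|-|\alpha^{k-1}|\le\operatorname{sign}(e^k)(\alpha^k-\alpha^{k-1}).$$
Subtract (2.2) from the definition of $\delta^k$ and multiply by $\operatorname{sign}(e^k)$. By (2.4),
$$\mathcal E^k-\mathcal E^{k-1}+\tau\mathcal L|e^k|\le|\delta^k|.$$
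Since $e^k=0$ on $\Gamma$ and $\mathcal E^0=0$, the claim follows from (2.5) and summation. ∎

## 4 One-Step Newton Methods

### 4.1 From Newton Iterations to a Single Step

Set $v^0=0$ and $\varrho^k=f^k-\mathcal Lu^{k-1}$. Linearizing the level functions at $u^{k-1}$ gives the following method.

**Algorithm 4.1 (One Newton step).** For $k=1,\dots,K$:

1. At each free node, set $c^k=s^{k,+}$ if $v^{k-1}>0$ and $c^k=s^{k,-}$ if $v^{k-1}<0$. If $v^{k-1}=0$, choose either.
2. Solve $(c^k+\tau\mathcal L)v^k=\varrho^k$ on $I$, with $v^k=(g^k-g^{k-1})/\tau$ on $\Gamma$.
3. Set $u^k=u^{k-1}+\tau v^k$ and update the memory by (2.1).

**Remark 4.1.** The choice of side matters once the iteration is truncated. Take one free node with $\mathcal Lu=u$, $f^k=-1$ and $u^0=0$. Let $\omega=\frac12\mathbf 1_{\{1\le r\le2\}}$ and $\xi^0(r)=r$. The input decreases, with $s^{k,-}=2$ and $s^{k,+}=1$. The implicit scheme approximates $2u'=-1-u$. A single step that always uses the right derivative approximates $u'=-1-u$ instead.

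The second method uses both one-sided Jacobians.

**Algorithm 4.2 (Split Newton step).** Set $c^{k,\pm}=s^{k,\pm}$, and solve the two linear systems
$$(c^{k,+}+\tau\mathcal L)p^k=\varrho^k_+,\qquad (c^{k,-}+\tau\mathcal L)q^k=\varrho^k_-\qquad\text{on }I, \tag{4.1}$$
with $p^k=(g^k-g^{k-1})_+/\tau$ and $q^k=(g^k-g^{k-1})_-/\tau$ on $\Gamma$. Put $v^k=p^k-q^k$, and continue with step 3 of Algorithm 4.1.

By linearity, Algorithm 4.1 also has the form (4.1), with $c^{k,+}=c^{k,-}=c^k$. We use this representation for both methods. By (2.3), $p^k,q^k\ge0$. We set $p^0=q^0=0$ and $c^{0,\pm}=1$, and we define $c^{K+1,\pm}$ by the same rule as the earlier slopes.

### 4.2 Estimates for the Velocity

Define
$$z^k=f^k-\mathcal Lu^k,\qquad m^k=\min\{c^{k,+}p^k,\ c^{k,-}q^k\}\ge\min\{p^k,q^k\}.$$
Then $z^k=c^{k,+}p^k-c^{k,-}q^k$ for $0\le k\le K$, and $\varrho^k=z^{k-1}+\varphi^k$ for $k\ge1$.

The situation is symmetric in $p$ and $q$. We treat $p$ and abbreviate $c^k=c^{k,+}$. Since $z^k_+=c^kp^k-m^k$, we have
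$$0\le(c^k+\tau\mathcal L)p^k\le c^{k-1}p^{k-1}-m^{k-1}+|\varphi^k|\ \text{ on }I,\qquad 0\le p^k\le G\ \text{ on }\Gamma. \tag{4.2}$$
One may think of $c^kp^k$ as a diffusing mass, of which the part $m^k$ cancels against negative mass at step $k$. The next four lemmas use only (4.2), the bound $0\le m^k\le c^kp^k$, and $1\le c^k\le\Lambda$. Sums over $k$ run from $1$ to $K$.

**Lemma 4.1 (Total cancellation).** We have $\sum_k\langle m^k\rangle\le S$.

*Proof.* Apply $\langle\cdot\rangle$ to (4.2), use (2.5), and sum. This gives $\langle c^Kp^K\rangle+\sum_{k<K}\langle m^k\rangle\le S$. Finally, $m^K\le c^Kp^K$. ∎

**Lemma 4.2 (Square integrability).** We have $\tau\sum_k\|p^k\|^2\le Q$.

*Proof.* We follow the duality argument of [15]. Let $\bar p^0=0$ and
$$(c^k+\tau\mathcal L)\bar p^k=c^{k-1}\bar p^{k-1}+|\varphi^k|\ \text{ on }I,\qquad\bar p^k=G\ \text{ on }\Gamma .$$
By (2.3) and induction, $0\le p^k\le\bar p^k$. The vector $Y^k=\tau\sum_{j=1}^k(\bar p^j-G)$ vanishes on $\Gamma$ and satisfies
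$$c^k\bar p^k+\mathcal LY^k=\sum_{j=1}^k|\varphi^j| .$$
The right-hand side lies between $0$ and $\Phi$. Testing with $Y^k-Y^{k-1}=\tau(\bar p^k-G)$ and summing, we obtain
$$\tau\sum_k(c^k\bar p^k,\bar p^k-G)+\tfrac12(\mathcal LY^K,Y^K)\le\tau\sum_k(\Phi,\bar p^k)=(\Phi,Y^K)+TG(\Phi,1).$$
Now use $c^k\bar p^k(\bar p^k-G)\ge\frac12(\bar p^k)^2-\frac\Lambda2G^2$ and $(\Phi,Y^K)\le\frac12\|\Phi\|_{-1}^2+\frac12(\mathcal LY^K,Y^K)$. ∎

We next introduce the total upward and downward changes of the slope, weighted by the velocity:
$$U=\sum_k\big\langle p^k(c^{k+1}-c^k)_+\big\rangle,\qquad D=\sum_k\big\langle p^k(c^k-c^{k+1})_+\big\rangle .$$
Sudden increases of the velocity are measured by
$$\Theta_k(N)=\big\langle(p^k-Np^{k-1})_+\big\rangle,\qquad\Theta=\sum_k\Theta_k(2\Lambda).$$

**Lemma 4.3 (Entropy estimate).** We have
$$\tfrac12\Theta+\Lambda^{-1}U\le\Lambda D+2S\log K+\Lambda R. \tag{4.3}$$

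*Proof.* Let $\mathcal J=(1/K,K)$. For $y\ge0$, define
$$\beta(y)=\int_0^y\frac{\mathbf 1_{\mathcal J}(t)}t\,dt,\qquad B(y)=\int_0^y\beta(t)\,dt,\qquad \Psi(y)=y\beta(y)-B(y)=|(0,y)\cap\mathcal J| .$$
Then $B$ is convex and $0\le\beta\le2\log K$. The part of $(0,y)$ outside $\mathcal J$ has length at most $\varepsilon(y):=(1+y^2)/K$. Consequently,
$$y-\varepsilon(y)\le\Psi(y)\le y,\qquad\sum_k\langle\varepsilon(p^k)\rangle\le R, \tag{4.4}$$
where the last bound follows from Lemma 4.2 and $\zeta\le1$.

Put $\tilde p^k=c^{k-1}p^{k-1}/c^k$, so that $\tilde p^k\le\Lambda p^{k-1}$. Multiplying (4.2) by $\beta(p^k)$ and using (2.4) gives
$$c^k\beta(p^k)(p^k-\tilde p^k)+\tau\mathcal LB(p^k)\le2|\varphi^k|\log K .$$
Integration by parts shows that
$$\beta(p^k)(p^k-\tilde p^k)=B(p^k)-B(\tilde p^k)+\int_{\tilde p^k}^{p^k}(t-\tilde p^k)\beta'(t)\,dt .$$
The last integral is nonnegative, whatever the order of its endpoints. Its integrand is at least $\frac12$ for $t\in\mathcal J$ with $t>2\Lambda p^{k-1}$. Hence the integral is at least $\frac12[(p^k-2\Lambda p^{k-1})_+-\varepsilon(p^k)]$.

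On $\Gamma$ we have $B(p^k)\le2G\log K$. Applying $\langle\cdot\rangle$, using (2.5) and (4.4), and summing, we obtain
$$\tfrac12\Theta+\sum_k\big\langle c^kB(p^k)-c^kB(\tilde p^k)\big\rangle\le2S\log K+\tfrac12R. \tag{4.5}$$

Since $\tilde p^1=0$ and $B\ge0$, the sum in (4.5) is at least $\sum_k\langle Z^k\rangle$, where
$$Z^k=c^kB(p^k)-c^{k+1}B\Big(\frac{c^kp^k}{c^{k+1}}\Big)=\int_{c^k}^{c^{k+1}}\Psi\Big(\frac{c^kp^k}{t}\Big)\,dt .$$
If $c^{k+1}\ge c^k$, the integrand is at least $p^k/\Lambda-\varepsilon(p^k)$. If $c^{k+1}<c^k$, it is at most $\Lambda p^k$. In both cases,
$$Z^k\ge\Lambda^{-1}p^k(c^{k+1}-c^k)_+-\Lambda p^k(c^k-c^{k+1})_+-L\varepsilon(p^k).$$
Inserting this into (4.5) and using $L+\frac12\le\Lambda$ proves (4.3). ∎

The following lemma bounds the mass that can arrive at nodes which carried little mass one step earlier.

**Lemma 4.4 (Decay in the velocity ratio).** For every $N\ge2\Lambda$,
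$$\sum_k\Theta_k(N)\le S+\Big(\frac{2\Lambda}N\Big)^{1/(2\Lambda)}\Theta. \tag{4.6}$$

*Proof.* Fix $k$, and write $x=p^{k-1}$, $y=p^k$ and $S_k=\langle|\varphi^k|\rangle+\tau G\nu$. The lower bound in (4.2) gives $\tau\mathcal Lx\ge-\Lambda x$; for $k=1$ this holds because $x=0$. The upper bound gives $\tau\mathcal Ly\le-y+\Lambda x+|\varphi^k|$. Thus, for $N\ge1$,
$$y+\tau\mathcal L(y-Nx)\le2\Lambda Nx+|\varphi^k| .$$
Multiply by $\mathbf 1_{\{y>Nx\}}$. Apply (2.4) to the positive part, and then (2.5), noting that $(y-Nx)_+\le G$ on $\Gamma$. We find
$$\Theta_k(N)\le\langle y\mathbf 1_{\{y>Nx\}}\rangle\le2\Lambda N\langle x\mathbf 1_{\{y>Nx\}}\rangle+S_k .$$

The function $\Theta_k$ is continuous and piecewise affine, with derivative $-\langle x\mathbf 1_{\{y>Nx\}}\rangle$ away from its breakpoints. The last inequality therefore says that $N^{1/(2\Lambda)}(\Theta_k(N)-S_k)$ is nonincreasing for $N\ge1$. Compare its values at $N$ and $2\Lambda$, and use $\sum_kS_k=S$. ∎

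### 4.3 Convergence

We now combine the four lemmas with the one-sided structure of Section 3.

**Theorem 4.5 (Error of one Newton step per time step).** Let Assumptions 2.1 and 2.2 hold, let $K\ge2$, and let the initial memory be any compatible one. Then the sequences generated by Algorithms 4.1 and 4.2 satisfy
$$\max_k\langle\mathcal E^k\rangle\le\sum_k\langle|\delta^k|\rangle\le\tau\Big[4\Lambda S\log K+C_\Lambda S+2\Lambda^2(R+2\kappa Q)\Big]. \tag{4.7}$$
Here $S,Q,R$ are defined in (2.8). The constant is $C_\Lambda=(2\Lambda)^{4\Lambda+4}$ for Algorithm 4.1 and $C_\Lambda=4\Lambda^3$ for Algorithm 4.2.

*Proof.* The first inequality is Proposition 3.2. For the second, note that
$$\delta^k=\tau(\bar s^kv^k-z^k).$$
It suffices to bound
$$\Delta:=\tau^{-1}\sum_k\langle|\delta^k|\mathbf 1_{\{v^k\ge0\}}\rangle$$
by half the bracket in (4.7). The set $\{v^k\le0\}$ is treated identically, with $q$ in place of $p$. We repeatedly use that $v^k\le p^k$, and that $p^k\le m^k$ wherever $v^k\le0$.

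*Algorithm 4.1.* Here $\delta^k=\tau(\bar s^k-c^k)v^k$. Define
$$E^k=\{i\in I:\ v_i^k\le0\ \text{ or }\ v_i^{k-1}\le0\},\qquad X=\sum_k\langle p^k\mathbf 1_{E^k}\rangle .$$
Outside $E^k$, the selection rule gives $c^k=s^{k,+}$ and $c^{k+1}=s^{k+1,+}$, so (3.1) applies. On $E^k$ we use only that any two slopes differ by at most $L$. Together with Lemma 4.2, this yields
$$D\le\kappa Q+LX,\qquad\Delta\le U+\kappa Q+LX. \tag{4.8}$$

It remains to estimate $X$. Where $v^{k-1}\le0$ we have $p^{k-1}\le m^{k-1}$. Hence, for every $N\ge0$,
$$p^k\mathbf 1_{E^k}\le m^k+Nm^{k-1}+(p^k-Np^{k-1})_+ .$$
Choose $N=(2\Lambda)^{4\Lambda+1}$. Lemmas 4.1 and 4.4 give
$$X\le(N+2)S+\frac{\Theta}{4\Lambda^2}. \tag{4.9}$$
By (4.8) and (4.9), the term $\Lambda D$ in (4.3) contributes at most $\Theta/4$ in addition to data terms. Absorbing it on the left, we obtain
$$\tfrac14\Theta+\Lambda^{-1}U\le2S\log K+\Lambda(R+\kappa Q)+\Lambda^2(N+2)S .$$
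Using (4.8) and (4.9) once more,
$$\begin{aligned}\Delta&\le\Lambda\big(\tfrac14\Theta+\Lambda^{-1}U\big)+\kappa Q+\Lambda(N+2)S\\&\le2\Lambda S\log K+\Lambda^2(R+2\kappa Q)+2\Lambda^3(N+2)S .\end{aligned}$$
Since $4\Lambda^3(N+2)\le(2\Lambda)^3N=C_\Lambda$, this is the required bound.

*Algorithm 4.2.* Now $c^k=s^{k,+}$ at every node. Use (3.1) where $v^k>0$, and $p^k\le m^k$ elsewhere. Lemmas 4.1 and 4.2 give $D\le\kappa Q+LS$, and then (4.3) gives
$$U\le2\Lambda S\log K+\Lambda^2(R+\kappa Q)+\Lambda^3S .$$
Moreover,
$$z^k=s^{k,+}v^k+(s^{k,+}-s^{k,-})q^k,$$
and $q^k\le m^k$ where $v^k\ge0$. By (3.1),
$$\Delta\le U+\kappa Q+LS\le2\Lambda S\log K+\Lambda^2(R+2\kappa Q)+2\Lambda^3S .$$
This completes the proof. ∎

**Remark 4.2.** Under the data bounds of Remark 2.2, the right-hand side of (4.7) is $O(\tau\log(1/\tau))$, with no relation required between $h$ and $\tau$. Any error estimate for Problem 2.1 in this norm therefore transfers to both linear schemes, up to this additional term. The middle term of (4.7) is computable from the memory update and serves as an a posteriori bound. The theorem does not require the Newton iteration to converge at any time level.

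## 5 Sharpness of the Logarithmic Factor

Let $\Omega=(0,1)$, $T=1$ and $x_i=ih$ with $h=1/n$. The free nodes are $0,\dots,n-1$, and $u=0$ at $x_n=1$. Linear elements give $d_0=h/2$, $d_i=h$ for $i\ge1$, and $a_{i,i+1}=1/h$.

We start from $u^0=0$ and apply a unit flux at the origin. Thus, for $k\ge1$, we have $f_0^k=1/d_0$ and $f_i^k=0$ for $i\ge1$. Take $\zeta=1$ on $I$ and $\omega=\frac12\mathbf 1_{\{1\le r\le2\}}$. Then
$$\Lambda=2,\qquad\kappa=0,\qquad S=Q=1,\qquad R\le2,$$
so Theorem 4.5 gives an $O(\tau\log K)$ bound with an absolute constant.

**Theorem 5.1.** In this setting, let $K\ge128$ and $h\le\sqrt\tau$. There is a compatible initial memory, depending on $K$ and $h$, for which Algorithms 4.1 and 4.2 coincide and
$$\max_k\big(|u^k-u_*^k|+|w^k-w_*^k|,\,1\big)\ge\frac\tau{16}\left\lfloor\frac{\log(K/128)}{\log40000}\right\rfloor .$$

*Proof.* We first prescribe the slopes and then construct a memory that produces them.

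*Step 1: estimates for arbitrary slopes.* Let $c^k\in[1,2]$ be arbitrary, and solve
$$z^k+\mathcal Lu^k=f^k,\qquad z^k=c^kv^k .$$
Then $(c^1+\tau\mathcal L)v^1=f^1$, and $(c^k+\tau\mathcal L)v^k=z^{k-1}$ for $k\ge2$. These systems have irreducible M-matrices, so $v^k>0$ at every free node.

Summing the equation over the nodes $0,\dots,i$ gives
$$\frac{u_i^k-u_{i+1}^k}h=1-\sum_{j\le i}d_jz_j^k .$$
The right-hand side decreases in $i$, and the left-hand side is positive for $i=n-1$. Hence $(z^k,1)\le1$, and the piecewise linear interpolant of $u^k$ is decreasing and $1$-Lipschitz. Its integral is $(u^k,1)\le k\tau$. It follows that
$$0\le u^k\le u_0^k\le\min\{1,\sqrt{2k\tau}\}.$$

Testing the equation with $1-x$ gives $(z^k,1-x)=1-u_0^k$. For $0<\rho\le1$ we have $\mathbf 1_{\{x\le\rho\}}\ge(1-x)/\rho-(1/\rho-1)$, and therefore
$$(z^k,\mathbf 1_{\{x\le\rho\}})\ge1-\sqrt{2k\tau}/\rho. \tag{5.1}$$
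If also $\rho\ge h$, then $z^j\le2v^j$ implies
$$\tau\sum_{j=1}^k(z^j,\mathbf 1_{\{x\le\rho\}})\le2(u^k,\mathbf 1_{\{x\le\rho\}})\le3\rho\sqrt{2k\tau}. \tag{5.2}$$

*Step 2: geometric scales.* Let $J=\lfloor\log(K/128)/\log40000\rfloor$. For $0\le j\le J$, put
$$K_j=200^{2j},\qquad\rho_j=4\sqrt{2\tau K_j}.$$
Then $h\le\rho_0$ and $\rho_J\le\frac12$. For $1\le j\le J$, let $\Sigma_j=\{i:\rho_{j-1}<x_i\le\rho_j\}$.

By (5.1), the mass of $z^k$ in $[0,\rho_j]$ is at least $\frac34$ for all $k\le K_j$. By (5.2), its mass in $[0,\rho_{j-1}]$, averaged over $K_j/2<k\le K_j$, is at most $48/200<\frac14$. Whatever the slopes are, there is therefore a step $k$ with
$$K_j/2<k\le K_j,\qquad(z^k,\mathbf 1_{\Sigma_j})\ge\tfrac12. \tag{5.3}$$

Define the slopes recursively in time. They are initially $1$ everywhere. On $\Sigma_j$ they become $2$ for all $k>k_j$, where $k_j$ is the first step satisfying (5.3).

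*Step 3: the initial memory.* Set $\theta_i=\frac12(u_i^{k_j-1}+u_i^{k_j})$ for $i\in\Sigma_j$, and $\theta_i=2$ at all other free nodes. Let $\xi_i^0(r)=\theta_i-r$ for $1\le r\le2$, and $\xi_i^0(r)=0$ otherwise. Since $0<\theta_i\le2$, this memory is compatible with $u^0=0$.

For increasing inputs it gives $w_i^k=w_i^0+(u_i^k-\theta_i)_+$. Hence $s_i^{k,+}$ equals the prescribed slope $c_i^k$, and $s_i^{1,-}=1$ as well. Since $\varrho^k\ge0$, both algorithms produce exactly the sequence constructed in Step 2.

Its defect vanishes except at the crossings, where
$$\delta_i^{k_j}=u_i^{k_j}-\theta_i=\tfrac\tau2z_i^{k_j},\qquad i\in\Sigma_j .$$
By (5.3), each of the $J$ sets $\Sigma_j$ contributes at least $\tau/4$ to $\sum_k(\delta^k,1)$.

*Step 4: from defect to error.* The nodal function $\eta=1-x^2$ vanishes on $\Gamma$, satisfies $\mathcal L\eta=2$ on $I$, and is at least $\frac34$ on every $\Sigma_j$. Subtract (2.2) from the definition of $\delta^k$, test with $\eta$, and sum. This gives
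$$(u^K-u_*^K+w^K-w_*^K,\eta)+2\tau\sum_k(u^k-u_*^k,1)=\sum_k(\delta^k,\eta)\ge\frac{3J\tau}{16}.$$
The left-hand side is at most three times the maximum in the statement. ∎

**Remark 5.1.** In this example $\Phi$ is bounded in the discrete $L^1$ and $H^{-1}$ norms, which are the norms in (2.8), but not in $L^2$. Thus (4.7) is sharp in $\tau$ for its class of data. We do not know whether the logarithm persists for smooth data.

## 6 Conclusions

For mass-lumped Preisach problems satisfying Assumptions 2.1 and 2.2, one undamped Newton step per time level follows the implicit solution to first order in $\tau$, up to a logarithm. This holds whenever the data quantities (2.8) are bounded, and the logarithm is necessary in that class. The switching points need not be counted or smoothed. Their total effect is controlled by the entropy that they dissipate.

The analysis relies on the discrete maximum principle. It does not cover the consistent mass matrix used in [4], general obtuse meshes, or vector hysteresis. We have not carried out numerical experiments, and the constants in (4.7) are worst-case bounds that are large for highly permeable materials. It remains open whether the remainder constant of Algorithm 4.1 can be made polynomial in $\Lambda$, as it is for Algorithm 4.2.

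## References

[1] A. Visintin, *Differential Models of Hysteresis*, Springer, 1994.

[2] M. Brokate, J. Sprekels, *Hysteresis and Phase Transitions*, Springer, 1996.

[3] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, 1996.

[4] S. Xu, L. Cao, Smoothing Newton methods for evolving piecewise smooth systems arising from parabolic PDEs with hysteresis, arXiv:2511.22424.

[5] H. Egger, F. Engertsberger, A semi-smooth Newton method for magnetic field problems with hysteresis, preprint, 2025.

[6] J. Douglas, T. Dupont, Galerkin methods for parabolic equations, *SIAM J. Numer. Anal.* 7 (1970), 575–626.

[7] C. Lubich, A. Ostermann, Linearly implicit time discretization of non-linear parabolic equations, *IMA J. Numer. Anal.* 15 (1995), 555–583.

[8] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov, An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities, *SIAM J. Control Optim.* 51 (2013), 1823–1840.

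[9] C. Verdi, A. Visintin, Numerical approximation of the Preisach model for hysteresis, *RAIRO Modél. Math. Anal. Numér.* 23 (1989), 335–356.

[10] E. Magenes, R. H. Nochetto, C. Verdi, Energy error estimates for a linear scheme to approximate nonlinear parabolic problems, *RAIRO Modél. Math. Anal. Numér.* 21 (1987), 655–678.

[11] R. H. Nochetto, G. Savaré, Nonlinear evolution governed by accretive operators in Banach spaces: error control and applications, *Math. Models Methods Appl. Sci.* 16 (2006), 439–477.

[12] S. Xu, L. Cao, Numerical analysis of parabolic equations with Prandtl–Ishlinskii hysteresis of play type, arXiv:2609.23676.

[13] C. Gavioli, P. Krejčí, Degenerate diffusion with Preisach hysteresis, arXiv:2303.17451.

[14] M. Hilpert, On uniqueness for evolution problems with hysteresis, in *Mathematical Models for Phase Change Problems*, Birkhäuser, 1989, 377–388.

[15] M. Pierre, D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, *SIAM J. Math. Anal.* 28 (1997), 259–269.
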